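# Concave Minimization on Chains and Spectral Risk in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract** A defender spreads $m$ resources over $n$ targets against $p$ types of quantal response attackers. Existing algorithms minimize her expected loss or its entropic risk. We consider an arbitrary spectral risk measure, for which the standard reductions take time exponential in a power of $1/\varepsilon$ to reach additive error $\varepsilon$.

Our results are: 1) A quasi-polynomial algorithm for minimizing arbitrary concave functions of the prefix sums along a fixed number of orderings of the items, under a fixed number of linear equations and with polynomially bounded integer data. 2) A scheme for the defender that is quasi-polynomial in $n$, in the rationality level and, for Hölder distortions, in $1/\varepsilon$. It assumes a fixed $p$, only the resource constraint, and *aligned* targets, which is automatic if $p=1$ or if the defender's rewards do not depend on the type. 3) NP-hardness of inverse polynomial error, both for four types without alignment and for one type with packing constraints. 4) A proof that, under the Exponential Time Hypothesis, the first algorithm cannot be made polynomial for every fixed number of orderings.

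**Keywords** Stackelberg Security Games, Spectral Risk Measure, Quantal Response, Concave Minimization, Quasi-Polynomial Time

## 1 Introduction

This work gives an algorithm for a class of concave minimization problems of unbounded rank that arises in risk averse security planning. In a Stackelberg security game, a defender commits to patrol frequencies, and an attacker observes them and picks a target. A quantal response attacker makes this choice according to a logit model.

Spectral risk measures [1,13] evaluate a loss by reweighting its tail probabilities with a concave *distortion* $g$. They include Conditional Value-at-Risk (CVaR) and all its mixtures. They also include the Gini risk, which has $g(t)=2t-t^2$ and equals the expected larger of two independent copies of the loss.

These measures are convex in the outcomes. The defender, however, controls the *probabilities*, and in those they are concave. Table 1 gives an example with two targets, one resource and an attacker who chooses uniformly. If target 1 is patrolled with frequency $t$ and target 2 otherwise, the Gini risk is $0.525+0.15t-0.325t^2$. The risk neutral plan $t=0$ is a strict local minimum, while the optimum is $t=1$.

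| | loss if 1 is attacked | loss if 2 is attacked | mean | Gini risk |
|---|---|---|---|---|
| patrol 1 | −0.1 | 0.5 | 0.20 | 0.350 |
| patrol 2 | 1 | −0.9 | 0.05 | 0.525 |

Table 1: Spectral risk creates local minima even with a fixed attack distribution.

Yang, Ordóñez and Tambe [17] minimized the expected loss against one quantal response attacker. Chicoisne and Ordóñez treated entropic risk, first for one attacker [4] and then for several types, using mixed integer approximations [5]. They conclude [5] by announcing that other classical measures, such as CVaR, lead to problems of the same structure. Bose, Sinha and Mai [3] consider distributionally robust versions with many types. Sinha [16] applies convex risk measures to environmental noise, after averaging over the players' randomization, which is a different problem.

CVaR reduces to expected losses by enumerating one threshold [15], and a spectral measure reduces to them by searching over a threshold function (see [2]). If $g$ is approximated with $k$ linear pieces, enumeration gives $n^{O(k)}$ subproblems, and the Gini risk needs $k$ of order $\varepsilon^{-1/2}$. Approximation schemes for low-rank minimization [11,14] are also exponential in the rank, which here grows with $n$. We know of no earlier bound for the Gini risk that avoids an exponential in a power of $1/\varepsilon$, even with one attacker.

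We remove this dependence by exploiting the order structure of the problem. Spectral risk is a sum of concave functions of prefix sums along two unrelated orderings of the outcomes, one by penalty and one by reward. Dynamic programming handles one ordering, but not two. Our main result, Proposition 3, handles any fixed number of them in quasi-polynomial time, with arbitrary concave functions, arbitrary finite option sets and a fixed number of side constraints. Proposition 4 applies it to every spectral risk measure, for a fixed number of types, aligned targets and the resource constraint.

The method replaces each concave function by a secant, as in Falk and Soland [9]. We show that, after a few guesses, the minimizer of the secant model is close to the true optimum along most of an ordering. Otherwise the two solutions could be recombined into one that beats the optimum. The recombination is related to proximity arguments in integer programming [8]. Closeness lets us shrink many secant intervals at once with a guess of polylogarithmic length.

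Section 2 states the problems and Section 3 gives the algorithms. Section 4 proves the three lower bounds, and Section 5 concludes.

## 2 Notation and problem formulation

We write $[k]=\{1,\dots,k\}$. In the algorithms, arithmetic operations, rounding, and evaluations of $\exp$ and of the given concave functions count as single steps.

### 2.1 Spectral risk defender problem

We use the game of [5]. The defender chooses frequencies in
$$\mathcal X=\Big\{x\in[0,1]^n:\ \sum_i x_i\le m\Big\}.$$
Attacker type $l\in[p]$ has probability $\pi^l$, rationality $\lambda^l>0$ and payoffs $R_i^l>0>P_i^l$. It attacks target $i$ with probability $y_i^l(x)=D_i^l(x_i)/D^l(x)$, where
$$D_i^l(x_i)=e^{\lambda^lR_i^l-\gamma_i^lx_i},\qquad \gamma_i^l=\lambda^l(R_i^l-P_i^l),\qquad D^l(x)=\sum_iD_i^l(x_i).$$
Let $\Lambda=\max\{2,\max_{i,l}\gamma_i^l\}$, so that $e^{-\Lambda}\le D_i^l\le e^{\Lambda}$.

The defender has rewards $\bar R_i^l\in(0,1]$ and penalties $\bar P_i^l\in[-1,0)$. Her loss $Y(x)$ equals $-\bar P_i^l$ with probability $\pi^ly_i^l(x)(1-x_i)$, and $-\bar R_i^l$ with probability $\pi^ly_i^l(x)x_i$.

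A distortion is a continuous, concave, nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Concavity gives $g(t)\ge t$ and $|g(t)-g(t')|\le g(|t-t'|)$. The defender's problem is
$$\min_{x\in\mathcal X}\ \rho_g(x),\qquad \rho_g(x):=-1+\int_{-1}^1 g\big(\mathbb P(Y(x)>t)\big)\,dt. \tag{1}$$

Call target $i$ **aligned** if at least one of the following holds:

* (a) $\bar R_i^l$ does not depend on $l$;
* (b) $\gamma_i^l$ does not depend on $l$;
* (c) $\gamma_i^l\le1$ for every $l$.

No condition is placed on the defender's penalties.

List the distinct pairs (target, penalty) by decreasing size $\alpha_1\ge\alpha_2\ge\cdots$ of the penalty, and let $u_1(x),u_2(x),\dots$ be their probabilities. List the distinct pairs (target, reward) by decreasing reward $\beta_1\ge\beta_2\ge\cdots$, with probabilities $v_1(x),v_2(x),\dots$. Append a zero to the sequences $\alpha$ and $\beta$. Then
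$$\rho_g(x)=-\beta_1+\sum_j(\alpha_j-\alpha_{j+1})\,g\Big(\sum_{t\le j}u_t(x)\Big)+\sum_j(\beta_j-\beta_{j+1})\,g\Big(1-\sum_{t\le j}v_t(x)\Big). \tag{2}$$

### 2.2 Chain problems

Each item $i\in[n]$ has a finite option set $X_i$, a cost $c_i:X_i\to\mathbb Q$ and a consumption $w_i:X_i\to\mathbb Z^r$. There are $d$ *chains*. A chain is a sequence of *entries*. Each entry $t$ is owned by an item $i(t)$ and has a *mass* $a_t:X_{i(t)}\to\mathbb Z$. We assume:

**(A)** In each chain an item owns at most $s$ entries. When it switches from one option to another, the changes in their masses are all nonnegative or all nonpositive.

For $s=1$ the sign condition is vacuous, and the chains are simply orderings of the items.

Let $j$ range over the nonempty prefixes of all chains, and put $A_j(x)=\sum_{t\in j}a_t(x_{i(t)})$. Given concave functions $\psi_j:\mathbb R\to\mathbb R$, the *chain problem* is
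$$\min\ f(x):=\sum_ic_i(x_i)+\sum_j\psi_j(A_j(x))\quad\text{s.t.}\quad\sum_iw_i(x_i)=w_0,\quad x_i\in X_i. \tag{3}$$

Let $U\ge4$ be an integer that bounds $n$, each $|X_i|$, the total number of entries, $\sum_t\max|a_t|$, $\sum_i\max\|w_i\|_\infty$, and the Lipschitz constants of the $\psi_j$. A separable objective can be minimized under these constraints in time $U^{O(r+1)}$ by dynamic programming, so feasibility is easy to test. We assume that (3) is feasible and fix an optimal solution $x^*$.

### 2.3 Secant approximations

Let $L=\lceil2\log_2U\rceil$. A *state* assigns to each prefix a center $z_j$ and a width $\omega_j\in\{U8^{-k}:0\le k\le L\}$. It is *valid* if $|A_j(x^*)-z_j|\le\omega_j$ for all $j$.

Let $\hat\psi_j$ be the affine function that agrees with $\psi_j$ at $z_j\pm2\omega_j$. Let $\hat f$ be $f$ with every $\psi_j$ replaced by $\hat\psi_j$, and note that $\hat f$ is separable. Define the *gaps*
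$$G_j=\psi_j(z_j)-\hat\psi_j(z_j)\in[0,2U\omega_j],\qquad\Gamma=\sum_jG_j .$$

**Proposition 1** *Consider a valid state, and a feasible $x$ with $\hat f(x)\le\hat f(x^*)$.*

1. *We have $f(x)\le f(x^*)+2\Gamma$.*
2. *For $K\ge1$, the prefixes with $|A_j(x)-A_j(x^*)|\ge5K\omega_j$ have total gap at most $2\Gamma/K$.*
3. *If $(z_j,\omega_j)$ is replaced by a pair $(z_j',\omega_j/8)$ that is also valid, the new gap of $j$ is at most $G_j/2$.*

*Proof* The concave function $\psi_j-\hat\psi_j$ vanishes at $z_j\pm2\omega_j$ and equals $G_j$ at $z_j$. It is therefore nonnegative between these two zeros and at most $2G_j$ everywhere. At distance $2(K+1)\omega_j$ or more from $z_j$, it is at most $-KG_j$.

Validity gives $\hat f(x^*)\le f(x^*)$. Hence
$$0\le f(x)-f(x^*)\le f(x)-\hat f(x)=\sum_j(\psi_j-\hat\psi_j)(A_j(x)).$$
Every term is at most $2G_j$, which proves part 1. The prefixes in part 2 satisfy $|A_j(x)-z_j|\ge(5K-1)\omega_j\ge2(K+1)\omega_j$, so their terms are at most $-KG_j$. This proves part 2.

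For part 3, let $\kappa$ be the nonnegative measure $-\psi_j''$. Then
$$G_j=\tfrac12\int(2\omega_j-|t-z_j|)_+\,d\kappa(t).$$
The integrand for the new pair is at most $\omega_j/4$. Since $|z_j'-z_j|\le9\omega_j/8$, it is supported within $11\omega_j/8$ of $z_j$. There the old integrand is at least $5\omega_j/8$. □

## 3 Solution methods

In Sections 3.1 and 3.2, the parameters $d\ge1$, $r\ge0$ and $s\ge1$ are fixed, and implied constants depend on them.

### 3.1 Refining a state

**Proposition 2** *Given a state with $\Gamma>1/(2U)$, one can list successor states in time $2^{O(\log^{s+1}U)}$ with the following property. If the given state is valid, some successor is valid and has total gap at most $\big(1-\frac1{8dL}\big)\Gamma$.*

*Proof* We describe a short piece of information about $x^*$ that determines the desired successor. The algorithm tries all of its possible values. Set
$$q=\lceil r\log_2(4U+1)\rceil+1,\quad Q=400sq,\quad K=1600sdL,\quad \bar V=20Ks(Q+2)^{s-1},\quad T=64\bar V.$$

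*Step 1: blocks and cells.* The prefixes of width $U8^{-L}$ have total gap at most $2U^{-3}\le\Gamma/2$. So there are a chain and a width $\omega>U8^{-L}$ such that the set $\mathcal J$ of prefixes of that chain with that width has total gap
$$\Gamma'\ge\Gamma/(2dL).$$
From now on we consider only the entries of this chain, and we identify its prefixes with their lengths.

For $\theta\in(0,1]$, let $j(\theta)$ be the least $j\in\mathcal J$ with $\sum_{j'\in\mathcal J,\,j'\le j}G_{j'}\ge\theta\Gamma'$. Put $j(0)=0$. The set of $\theta$ with $j(\theta)=j$ has measure $G_j/\Gamma'$.

For $k\in[Q]$, let $I_k=((k-1)/Q,\,k/Q]$. Let the *block* $B_k$ consist of the entries in positions $(j((k-1)/Q),\,j(k/Q)]$. A block may be empty. The remaining entries form $B_{Q+1}$.

Put two items in the same *cell* if, for each $b\in[s]$, their $b$-th entries lie in the same block or are both absent. There are at most $(Q+2)^s$ cells. The *totals* of a solution on a cell are its total consumption there and, for each $b$, the total mass of the cell's $b$-th entries.

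Guess the totals of $x^*$ on every cell. There are $2^{O(\log^{s+1}U)}$ possibilities. On each cell, use dynamic programming to minimize that cell's part of $\hat f$ subject to the guessed totals, and call the resulting solution $\hat x$. For the rest of the analysis, assume that the state is valid and the guess is correct.

*Step 2: splitting the cells.* Let $\xi_t=a_t(\hat x_{i(t)})-a_t(x^*_{i(t)})$. By (A), each cell $C$ splits into a set $C^+$ of items whose entries all have $\xi_t\ge0$, and a set $C^-$ of items whose entries all have $\xi_t\le0$.

Since $\hat x$ and $x^*$ have the same totals, the two parts have opposite effects:

* Switching $C^+$ from $x^*$ to $\hat x$ changes the consumption by some vector $\zeta_C$, and the total mass of the $b$-th entries by some $\mu_{C,b}\ge0$.
* Switching $C^-$ changes them by $-\zeta_C$ and $-\mu_{C,b}$.

In particular, $\sum_{t\in B_k}\xi_t=0$ for every block.

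Call $k\in[Q]$ *heavy* if $\sum_{t\in B_k}|\xi_t|>\bar V\omega$. This sum equals $2\sum\mu_{C,b}$, taken over the at most $s(Q+2)^{s-1}$ pairs $(C,b)$ whose entries lie in $B_k$. So for each heavy $k$ there is a cell $C_k$ whose $b$-th entries, for some $b$, lie in $B_k$ and satisfy $\mu_{C_k,b}\ge10K\omega$.

*Step 3: at most $Q/10$ indices are heavy.* Consider the heavy indices in $\{2,\dots,Q-1\}$. Join two distinct ones $k,k'$ by an edge if $C_k$ has an entry in one of $B_{k'-2},\dots,B_{k'+2}$, or vice versa. Each $k$ creates at most $5s$ edges. By Turán's bound, there is an independent set $\mathcal H$ containing at least a fraction $1/(11s)$ of these indices.

The members of $\mathcal H$ are at least 3 apart, and their cells are distinct. For $k\in\mathcal H$, no selected cell other than $C_k$ has an entry in $B_{k-1}\cup B_k\cup B_{k+1}$.

All subset sums of the vectors $\zeta_{C_k}$, $k\in\mathcal H$, lie in $[-2U,2U]^r$, and $2^q>(4U+1)^r$. So any $q$ members of $\mathcal H$ contain two disjoint subsets, not both empty, with equal sums. Give these subsets the signs $+1$ and $-1$, and repeat on the unsigned members while at least $q$ remain. This produces $\sigma\in\{-1,0,1\}^{\mathcal H}$ with fewer than $q$ zeros and
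$$\sum_k\sigma_k\zeta_{C_k}=0.$$

Obtain $x^\sigma$ from $x^*$ by switching to $\hat x$ on $C_k^+$ when $\sigma_k=1$, and on $C_k^-$ when $\sigma_k=-1$. Both $x^\sigma$ and $x^{-\sigma}$ are feasible. Between them, they switch every item of every used cell exactly once. Since $\hat f$ is separable and $\hat x$ is optimal on each cell,
$$\hat f(x^\sigma)+\hat f(x^{-\sigma})\le2\hat f(x^*).$$
Replacing $\sigma$ by $-\sigma$ if necessary, we may assume that $\hat f(x^\sigma)\le\hat f(x^*)$.

Let $E(\theta)=A_{j(\theta)}(x^\sigma)-A_{j(\theta)}(x^*)$. Take $k$ with $\sigma_k\ne0$, and take $\theta\in I_{k-1}$. The entries in positions $(j(\theta),\,j(\theta+2/Q)]$ include $B_k$ and lie in $B_{k-1}\cup B_k\cup B_{k+1}$. Those that were switched all belong to one part of $C_k$, so their changes have one sign. Therefore
$$|E(\theta+2/Q)-E(\theta)|\ge10K\omega .$$
It follows that $|E|\ge5K\omega$ on a subset of $I_{k-1}\cup I_{k+1}$ of measure at least $1/Q$. These subsets are disjoint for different $k$. Part 2 of Proposition 1 now gives
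$$\frac{|\mathcal H|-q}{Q}\le\frac{2\Gamma}{K\Gamma'}\le\frac{4dL}{K}=\frac1{400s}.$$
Thus $|\mathcal H|\le Q/(200s)$, and the number of heavy indices is at most $11Q/200+2\le Q/10$.

*Step 4: describing the difference.* Let $\Delta(\theta)=\sum_{t\le j(\theta)}\xi_t$. It vanishes at every multiple of $1/Q$.

Split each $I_k$ into $T$ equal subintervals. Call a subinterval $(\theta_0,\theta_1]$ *calm* if $k$ is not heavy and
$$\sum_{j(\theta_0)<t\le j(\theta_1)}|\xi_t|\le\omega/16 .$$
If $k$ is not heavy, at most $16\bar V=T/4$ of its subintervals fail to be calm. So the calm subintervals have total measure at least $\frac9{10}\cdot\frac34>\frac12$.

Record which subintervals are calm. For each $k$ that is not heavy, also record $\Delta$ at the left endpoints of its subintervals, rounded to the nearest multiple of $\omega/8$. For heavy $k$, record zeros.

In units of $\omega/8$, the values recorded for one $k$ form a sequence of $T$ integers. It starts at 0 and has total variation at most $8\bar V+T\le2T$. There are at most $2^T\binom{3T}{T}\le2^{4T}$ such sequences. The whole record therefore has at most $2^{5TQ}=2^{O(\log^{s+1}U)}$ possible values.

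Suppose that $j=j(\theta)$ for some $\theta$ in a calm subinterval. Choose one such subinterval, and let $\tilde\Delta$ be the value recorded for it. Then $|\tilde\Delta-\Delta(\theta)|\le\omega/8$, so the pair
$$z_j'=A_j(\hat x)-\tilde\Delta,\qquad\omega_j'=\omega/8$$
is valid. Make this replacement for all such $j$.

These prefixes had total gap at least $\Gamma'/2$. By part 3 of Proposition 1, the total gap falls by at least $\Gamma'/4\ge\Gamma/(8dL)$. □

### 3.2 An algorithm for chain problems

**Proposition 3** *For fixed $d,r,s$, a feasible $x$ with $f(x)\le f(x^*)+1/U$ can be found for the chain problem (3), under assumption (A), in deterministic time*
$$2^{O(\log^{s+3}U)}.$$
*If $f$ takes integer values, this solution is optimal.*

*Proof* The state with all $z_j=0$ and $\omega_j=U$ is valid and has $\Gamma\le2U^3$. Starting from it, build the tree of successors to depth $\lceil8dL\ln(4U^4)\rceil=O(\log^2U)$. States with $\Gamma\le1/(2U)$ are not expanded. At every node, minimize $\hat f$ over the feasible set. Return the minimizer with the least value of $f$.

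By Proposition 2, the tree contains a valid state with $\Gamma\le1/(2U)$. By part 1 of Proposition 1, its minimizer has the required value. Each node has $2^{O(\log^{s+1}U)}$ children, which gives the running time. □

### 3.3 An approximation scheme for the defender

**Proposition 4** *Fix $p$ and suppose that every target is aligned. Let $s\le p$ bound the number of distinct defender penalties, and the number of distinct defender rewards, at any one target. For every distortion $g$ and every $\delta\in(0,1)$, one can find $x\in\mathcal X$ with*
$$\rho_g(x)\le\min_{\mathcal X}\rho_g+7g(\delta)$$
*in time $2^{O(\log^{s+3}(n\Lambda/\delta))}$. The implied constant depends only on $p$.*

If $g(t)\le Ct^\kappa$ for fixed $C,\kappa>0$, error $\varepsilon$ is therefore reached in time $2^{O(\log^{s+3}(n\Lambda/\varepsilon))}$. When the defender's payoffs do not depend on the type, the power of the logarithm is 4.

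*Proof* We guess the logit denominators, as is done for mixed logit assortments [7], and obtain chain problems. Let $\eta=\delta/4$, $N_0=\lceil\Lambda/\eta\rceil$ and $N=\lceil pn/\eta\rceil$.

*Discretization.* Round an optimal solution down to multiples of $1/N_0$, obtaining $x^\circ\in\mathcal X$. Each $D_i^l$ is multiplied by a factor in $[1,e^\eta]$, so each attack distribution moves by at most $\eta$ in total variation. Each frequency also moves by at most $\eta$. Hence the law of the loss moves by at most $2\eta$, and
$$\rho_g(x^\circ)\le\min_{\mathcal X}\rho_g+2g(\delta).$$

*Denominators.* For each $l$, guess $\tilde D^l$ from a geometric grid of ratio $1/(1-\eta)$ covering $[ne^{-\Lambda},2ne^\Lambda]$. The grid has $O(\Lambda/\eta)$ points, and one of them satisfies $D^l(x^\circ)/\tilde D^l\in[1-2\eta,\,1-\eta]$.

The items are the targets, and their options are the multiples of $1/N_0$ in $[0,1]$. Put $w_i^l(x_i)=\lceil ND_i^l(x_i)/\tilde D^l\rceil$, and discard any option for which some $w_i^l$ exceeds $N$. Impose
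$$\sum_iN_0x_i\le mN_0,\qquad(1-2\eta)N\le\sum_iw_i^l(x_i)\le N\quad\forall l\in[p]. \tag{4}$$
For the correct guess, $x^\circ$ satisfies (4). For any guess, every $x$ that satisfies (4) has
$$1-3\eta\le D^l(x)/\tilde D^l\le1. \tag{5}$$
Enumerating the values of the $p+1$ sums turns (4) into $r=p+1$ equations.

*Chains.* Use the two lists in (2) as chains. Type $l$ contributes
$$\big\lfloor N\pi^l(1-x_i)D_i^l(x_i)/\tilde D^l\big\rfloor\qquad\text{and}\qquad\big\lfloor N\pi^lx_iD_i^l(x_i)/\tilde D^l\big\rfloor$$
to the masses of its penalty entry and its reward entry at target $i$, respectively.

Assumption (A) holds in the penalty chain because all its masses are nonincreasing in $x_i$. In the reward chain it holds by alignment:

* In case (a), the target has only one entry.
* In case (b), all its masses are nondecreasing functions of the single quantity $x_ie^{-\gamma_ix_i}$.
* In case (c), all its masses are nondecreasing in $x_i\in[0,1]$.

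By (5), if $x$ satisfies (4), each $A_j(x)/N$ is at most the corresponding probability in (2). It falls short by at most $3\eta+pn/N\le\delta$.

On $\{0,\dots,N\}$, define $\psi_j(A)$ as $(\alpha_j-\alpha_{j+1})g(A/N)$ in the first chain and as $(\beta_j-\beta_{j+1})g(1-A/N)$ in the second. Interpolate and extend these functions linearly. They are concave and 1-Lipschitz. With the constant cost $-\beta_1$, we get $|f(x)-\rho_g(x)|\le2g(\delta)$ for every $x$ that satisfies (4).

We may take $U\ge1/\delta$ with $U$ polynomial in $n\Lambda/\delta$. Solve the polynomially many chain problems by Proposition 3, skipping the infeasible ones, and return the solution of least risk. Its risk is at most
$$\rho_g(x^\circ)+4g(\delta)+1/U\le\min_{\mathcal X}\rho_g+7g(\delta).\qquad\square$$

## 4 Computational limits

The first two results show that alignment cannot be dropped from Proposition 4, and that packing constraints cannot be added, unless NP has quasi-polynomial algorithms. They reduce from Max-Cut and Exact Cover by 3-Sets, which are NP-complete [10].

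The constructions use some zero payoffs, zero rationalities and irrational constants. In both, $g$ is 3-Lipschitz and $\Lambda$ is bounded. A sufficiently small inverse polynomial perturbation therefore gives rational data with the strict signs of Section 2.1, and preserves the gaps.

### 4.1 Targets that are not aligned

**Proposition 5** *There is a constant $c$ such that approximating the value of (1) within $n^{-c}$ is NP-hard. This holds with $p=4$, bounded $\Lambda$, type-independent penalties, and a 3-Lipschitz piecewise linear $g$ given in the input.*

*Proof* *A function with two maxima.* Let $B(x)=x+kxe^{-10x}$. By continuity, there is $k>0$ with $\max_{[0,1/5]}B=B(1)$, since the left side is smaller at $k=0$ and larger for large $k$.

We have $B''<0$ on $[0,1/5)$ and $B''>0$ on $(1/5,1]$. So $B$ has exactly two maximizers on $[0,1]$, namely $1$ and some $x_0\in(0,1/5]$. In fact $x_0<1/5$, because otherwise $B'(1/5)=0$ and convexity would give $B(1)>B(1/5)$. Thus $B''(x_0)<0$ and $B'(1)>0$, and for a constant $c_0>0$,
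$$B(1)-B(x)\ge c_0\operatorname{dist}(x,\{x_0,1\})^2. \tag{6}$$

*The game.* Take a graph on $[\nu]$ with $M$ edges and no isolated vertex. Create one target per edge and $n-M$ dummy targets, with $n\ge2M$ chosen below. Put $m=n-1$. All defender penalties are zero, and so are her rewards at the dummies.

Two *indifferent* types have $\lambda=0$. Two *wary* types have $D_e(x_e)=e^{-10x_e}$ at each edge $e$ and $D_i=1$ at each dummy. The probabilities of the four types are proportional to $(1,1,k,k)$.

Let $\tau=1/(n(2+2k))$. Each indifferent type is intercepted at $e$ with probability $\tau x_e$. For each wary type, the probability is $\tau kx_ee^{-10x_e}(1+O(M/n))$.

Fix a small $\eta>0$. Give vertex $v$ a *slot*, which is the interval with upper end $\frac12+\eta\frac{\nu-v+1}{\nu}$ and length $\ell_v=\frac{\eta}{2\nu}(1+1/\nu)^{1-v}$. The slots are disjoint. For an edge $e=\{u,v\}$ with $u<v$, set the defender's rewards at $e$ as follows:

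* For the first indifferent type, the top of slot $u$. For the first wary type, the bottom of slot $u$.
* For the second indifferent type, the bottom of slot $v$. For the second wary type, the top of slot $v$.

Let $S(t)$ be the total of the terms $x_e$ and $kx_ee^{-10x_e}$ whose rewards are at least $t$.

Take $g(t)=1-\varphi((1-t)/\tau)/\varphi(1/\tau)$, where $\varphi$ is convex and piecewise linear, with $\varphi(0)=0$ and slopes in $[1,3]$. Then
$$-\varphi(1/\tau)\,\rho_g(x)=\tfrac12\varphi\Big(2\sum_eB(x_e)\Big)+\int_{1/2}^{1/2+\eta}\varphi(S(t))\,dt+O(M^2/n). \tag{7}$$
Suppose that $x_e$ is moved a distance $h$ to the nearer of $x_0$ and $1$. By (6), the first term gains at least $c_0h^2$, while the integral loses $O(\eta h)$. So restricting every $x_e$ to $\{x_0,1\}$ changes the maximum of (7) by $O(M\eta^2+M^2/n)$.

*Orientations.* Read $x_e=1$ as orienting $e$ out of $u$, and $x_e=x_0$ as orienting it out of $v$. Each end of each edge contributes the same total $B(1)$ to its slot. Hence the first term of (7), and the values of $S$ outside the slots, do not depend on the orientation. Inside slot $v$,
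$$S=S_v+h_v,\qquad h_v=\tfrac12(1-x_0)\big(\mathrm{out}(v)-\mathrm{in}(v)\big),$$
for a constant $S_v$.

Both $S_v$ and $S_v+h_v$ lie between the values of $S$ just above and just below the slot, and $S_v$ lies strictly between them. These ranges have disjoint interiors and increase with $v$.

Let $\varphi$ have initial slope 1, multiplied by $1+1/\nu$ at each of $S_1,\dots,S_\nu$. Slot $v$ then contributes a constant plus
$$\frac{\eta}{2\nu}\Big(h_v+\frac{(h_v)_+}{\nu}\Big).$$
We have $\sum_vh_v=0$. Moreover,
$$\sum_v(\mathrm{out}(v)-\mathrm{in}(v))_+=\max_{W\subseteq[\nu]}\sum_{v\in W}(\mathrm{out}(v)-\mathrm{in}(v)),$$
and the maximum of this quantity over orientations is the size $\mathrm{MC}$ of a maximum cut. The maximum of (7) is therefore a computable constant plus
$$\frac{\eta(1-x_0)}{4\nu^2}\,\mathrm{MC}+O(M\eta^2+M^2/n).$$
Choose $\eta$ as a small constant times $1/(M\nu^2)$, and $n$ as a large constant times $M^2\nu^2/\eta$. Since $\varphi(1/\tau)=\Theta(n)$, an inverse polynomial approximation of (1) determines $\mathrm{MC}$. □

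### 4.2 Packing constraints

With one attacker and constraints that have nonnegative coefficients, expected loss and entropic risk can be minimized through convex programming [4]. This does not extend to spectral risk.

**Proposition 6** *Let $p=1$ and $g(t)=2t-t^2$, and add to $\mathcal X$ constraints $Hx\le\mathbf 1$ with $H$ a 0/1 matrix. Then approximating the value of (1) within $1/(20n^3)$ is NP-hard, even for bounded $\Lambda$.*

*Proof* Take $\nu$ triples on $3q$ elements. Create targets $v$ and $v'$ for each triple $v\in[\nu]$, so that $n=2\nu$, and put $m=\nu$. Let $\lambda=0$ and let all rewards be 1. Impose $x_v+x_{v'}\le1$ for every triple, and $\sum_{v\ni e}x_v\le1$ for every element $e$.

Define
$$\ell_v=\frac{1}{n^2\big(g(v/n)-g((v-1)/n)\big)}\in\Big[\frac1{2n},\frac1n\Big].$$
Give $v$ a penalty of size $1-2(v-1)/n$, and give $v'$ a penalty whose size is smaller by $\ell_v$.

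Extra coverage cannot increase the risk, so we may assume that $x_{v'}=1-x_v$. For $t$ between the two penalty sizes of triple $v$, we have $\mathbb P(Y>t)=(v-x_v)/n$. For other $t$, this probability does not depend on $x$. Hence $\rho_g(x)$ equals a constant minus $\Phi(x)/n^2$, where
$$\Phi(x)=\sum_v\big(x_v-\ell_vx_v(1-x_v)\big).$$

The element constraints give $\sum_vx_v\le q$, and an exact cover attains $\Phi=q$.

Conversely, suppose that $\Phi(x)\ge q-1/(5n)$. Then $\sum_vx_v\ge q-1/(5n)$ and $\sum_vx_v(1-x_v)\le2/5$. The triples with $x_v>1/2$ are pairwise disjoint, and their number is at least
$$\sum_vx_v-2\sum_vx_v(1-x_v)>q-1.$$
They therefore form an exact cover. The gap in risk between the two cases is at least $1/(5n^3)$. □

### 4.3 A lower bound for chain problems

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ [12].

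**Proposition 7** *Under ETH, there is a fixed $d$ for which the guarantee of Proposition 3 cannot be achieved in time $2^{o(\log^{3/2}U)}$, even with $r=0$ and $s=1$. In particular, it cannot be achieved in time polynomial in $U$.*

*Proof* *Tests.* We start with the standard grouping of clauses (see [6]). Divide the clauses into $k=\lceil M^{1/3}\rceil$ groups of nearly equal size. For each $(a,b)\in[k]^2$, create an item whose options are the assignments to the variables of group $a$ that satisfy that group. If some group has no such assignment, the formula is unsatisfiable.

Introduce two kinds of equality tests. Items $(a,b)$ and $(a,b+1)$ must agree completely. For $a<b$, items $(a,b)$ and $(b,a)$ must agree on their common variables. The formula is satisfiable exactly when all tests can be passed. The tests split into three matchings, and each test compares two integers in $[0,N)$, where $N=2^{O(M^{2/3})}$.

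Add ten private items to each test, with options $0,\dots,N-1$. Test $t$ now involves twelve numbers $y_1,\dots,y_{12}$. Put $V_t=\sum_{a<b}(y_a-y_b)^2$. The formula is satisfiable exactly when all $V_t$ can be made zero.

*Chains.* Create one chain for each matching and each of the $12!$ orderings of twelve positions. The chain lists the tests $t=1,2,\dots$ of its matching, and lists the items of each test in that ordering. For a large integer constant $R$, the masses in test $t$ are $R^t$ times the twelve numbers, with signs
$$+,+,+,-,-,-,-,-,-,+,+,+.$$
After the third and the ninth entry of test $t$, charge $\psi(A)=-(A/R^t)^2$, continued linearly outside the range of the prefix sums. All other prefixes have zero cost.

Fix a chain. Let $\alpha_t$, $\beta_t$ and $\chi_t$ be the signed sums of the first 3, 9 and 12 numbers of test $t$, and let $z_t=\sum_{t'<t}R^{t'-t}\chi_{t'}$. The two charges add up to
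$$-(\alpha_t^2+\beta_t^2)-2z_t(\alpha_t+\beta_t)-2z_t^2. \tag{8}$$

The off-diagonal coefficients of the quadratic form $\alpha_t^2+\beta_t^2$ sum to $(9-3)+(9-9)=6$. Summing this form over all orderings therefore gives $c_1\sum_ay_a^2-c_2V_t$, where $c_1$ is a constant and $c_2=6\cdot12!/132\ge2$. Add the item costs $c_1y_a^2$ for each test. Together with the first terms of (8), they contribute exactly $c_2\sum_tV_t$.

The linear forms $\alpha_t+\beta_t$ and $\chi_t$ have coefficients that sum to zero, so both are $O(\sqrt{V_t})$. By Young's convolution inequality, $\sum_tz_t^2\le(R-1)^{-2}\sum_t\chi_t^2$. By Cauchy–Schwarz, the remaining terms of (8), over all tests and chains, total $O(1/R)\sum_tV_t$ in absolute value.

For large $R$, it follows that $f\ge\sum_tV_t$, and that $f=0$ when all $V_t$ vanish. The optimum is thus 0 if the formula is satisfiable, and at least 1 otherwise.

There are $O(k^2)$ tests, so we may take $\log U=\Theta(M^{2/3})$. An algorithm running in time $2^{o(\log^{3/2}U)}$ would decide 3-SAT in time $2^{o(M)}$. □

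## 5 Conclusions

Concave costs on a fixed number of chains can be minimized in time quasi-polynomial in the size of the data, although their rank is unbounded. Under ETH, polynomial time is impossible once the number of chains is a large enough constant.

For security games with a fixed number of attacker types, aligned targets and the resource constraint, this gives a single scheme for all spectral risk measures. For Hölder distortions, its dependence on the accuracy is $\exp(\operatorname{polylog}(1/\varepsilon))$, where threshold enumeration gives $\exp(\operatorname{poly}(1/\varepsilon))$. Without alignment, or with packing constraints, inverse polynomial accuracy is NP-hard.

The constants in our algorithm are large, and we make no claim about its practical speed. Proposition 7 uses many chains, whereas the defender's problem has two. Whether aligned games admit a fully polynomial approximation scheme therefore remains open.

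## References

1. Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. Journal of Banking & Finance **26**, 1505–1518 (2002)
2. Bäuerle, N., Glauner, A.: Minimizing spectral risk measures applied to Markov decision processes. Mathematical Methods of Operations Research **94**, 35–69 (2021)
3. Bose, A., Sinha, A., Mai, T.: Scalable distributional robustness in a class of non convex optimization with guarantees. arXiv:2205.15624 (2022)
4. Chicoisne, R., Ordóñez, F.: Risk averse Stackelberg security games with quantal response. In: GameSec 2016, LNCS 9996, pp. 83–100 (2016)
5. Chicoisne, R., Ordóñez, F.: Algorithms for Stackelberg security games. Manuscript
6. Cygan, M., et al.: Parameterized Algorithms, Chapter 14. Springer (2015)
7. Désir, A., Goyal, V., Zhang, J.: Capacitated assortment optimization: hardness and approximation. Operations Research **70**, 893–904 (2022)
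8. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Transactions on Algorithms **16**(1), article 5 (2020)
9. Falk, J.E., Soland, R.M.: An algorithm for separable nonconvex programming problems. Management Science **15**, 550–569 (1969)
10. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
11. Goyal, V., Ravi, R.: An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. Operations Research Letters **41**, 191–196 (2013)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**, 512–530 (2001)
13. Kusuoka, S.: On law invariant coherent risk measures. Advances in Mathematical Economics **3**, 83–95 (2001)
14. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Mathematical Programming **141**, 103–120 (2013)
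15. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. Journal of Risk **2**(3), 21–41 (2000)
16. Sinha, A.: Stackelberg games with convex risk measures. arXiv:2611.28974 (2026)
17. Yang, R., Ordóñez, F., Tambe, M.: Computing optimal strategy against quantal response in security games. In: Proceedings of the 11th AAMAS, pp. 847–854 (2012)
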